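# Incremental Subgradient-Proximal Methods for Convex Optimization: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Bertsekas' convergence theorem for incremental subgradient-proximal methods. It covers all three of his algorithms, cyclic and randomized orders, and constant and diminishing stepsizes. The key estimate is obtained by a single induction, in which the estimate itself bounds the drift of the intermediate iterates. All the convergence results then follow from one telescoping sum. We use no subdifferential calculus, no martingale convergence theorem, and no dense subset of the solution set. The constants $4+1/m$ and $5$ of the original analysis are both reduced to $4$, which is best possible in the key estimate.

## 1. Introduction

This paper is concerned with the additive cost problem

$$\begin{aligned}&\text{minimize}\quad F(x)=\sum_{i=1}^m F_i(x)\\ &\text{subject to}\quad x\in X,\end{aligned}\tag{1.1}$$

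where $F_i=f_i+h_i$, the functions $f_i,h_i:\mathbb R^n\to\mathbb R$ are convex, and $X$ is nonempty, closed, and convex.[^1] An incremental subgradient-proximal method selects one index $i$ per iteration, and takes a proximal step on $f_i$ and a subgradient step on $h_i$. These methods were introduced by Bertsekas [Ber11] and are the subject of his survey [Ber15].

The main theorem of the survey is stated as its Props. 3.1-3.4 (cyclic order) and Props. 4.1-4.3 (randomized order). It consists of:

(a) An estimate of the progress made in one cycle.

(b) An asymptotic error bound for a constant stepsize $\alpha$. The bound is $\alpha\beta m^2c^2/2$ with $\beta=4+1/m$ for the cyclic order, and $\alpha\beta mc^2/2$ with $\beta=5$ for the randomized order, where $c$ bounds certain slopes of the components.

(c) A bound on the number, or expected number, of iterations needed to come close to that error level.

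(d) Exact convergence for a diminishing stepsize.

We prove all four parts, under the original assumptions, with $\beta=4$.

### 1.1 Earlier Convergence Analyses

The line of analysis in [Ber15] goes back to Nedić and Bertsekas [NeB01], whose cycle estimate for pure subgradient steps has a perfect square as its error term, as ours will. To include proximal steps, [Ber15] rewrites them as implicit subgradient steps, using the subdifferential sum rule. This representation is used to bound the drift of the iterates, and the resulting errors are summed. The calculation is done in four versions, according to the algorithm and the order, and six convergence propositions are then derived. The randomized ones rest on the supermartingale convergence theorem (Robbins and Siegmund [RoS71]), and convergence of the iterates also requires a countable dense subset of the solution set. Andersen and Hansen [AnH14] extend the cycle estimate to relaxed iterations, recover $\beta=4+1/m$ in the unrelaxed case, and rely on Bertsekas' arguments for convergence.

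The simplest treatment of a single step known to us is the model-based one of Davis and Drusvyatskiy [DaD19] and Asi and Duchi [AsD19]. From it we take the view of a subgradient step as a proximal step on a linearization, and the use of the negative squared step length to absorb an error ([AsD19], Lemmas 3.3 and 3.4). The analysis of [AsD19] allows more general sampling and growth conditions, but concerns one step per random sample, so no drift within a cycle has to be controlled. Its convergence proof uses the Robbins-Siegmund theorem twice, followed by a covering argument. Other proofs, such as the recent one of Madariaga [Mad26] for smooth $h_i$, invoke the theory of stochastic quasi-Fejér sequences (see Combettes and Pesquet [CoP15]), which contains the supermartingale and dense subset arguments.

### 1.2 The Present Approach

Our main simplification is that *the drift bound is a special case of the estimate being proved*. The estimate compares the distances from an arbitrary $y\in X$ to the current point and to the starting point of the cycle. When $y$ is the starting point itself, all function values cancel, and what remains is exactly the bound needed for the next step. The implicit representation, the separate drift calculation, and the error sums thus disappear, and one induction serves all algorithms and both orders. We have not seen this argument elsewhere.

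The second simplification is to show directly that once the iterates come very close to a solution at a late enough time, they are unlikely to move away. This replaces both the supermartingale convergence theorem and the dense subset. Combining recurrence with a maximal inequality in this way is a classical idea of stochastic stability theory (Kushner [Kus67]). Solution points that depend on the past are also used in [AsD19], and by Pischke and Powell [PiP26], who obtain rates of convergence under a regularity assumption.

In Section 2 we define the methods and prove two elementary inequalities. In Section 3 we prove the key estimate, which contains part (a). In Section 4 we deduce parts (b)-(d).

## 2. The Methods and Two Basic Inequalities

We are given a starting point $x_0\in X$ and a sequence of positive stepsizes $\alpha_k$. Writing $i_k$ for the index selected at iteration $k$, the three algorithms of [Ber15] are

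$$z_k=\arg\min_{x\in X}\Big\{f_{i_k}(x)+\frac1{2\alpha_k}\|x-x_k\|^2\Big\},\qquad x_{k+1}=P_X(z_k-\alpha_kg_k),\tag{2.1}$$

$$z_k=\arg\min_{x\in \mathbb R^n}\Big\{f_{i_k}(x)+\frac1{2\alpha_k}\|x-x_k\|^2\Big\},\qquad x_{k+1}=P_X(z_k-\alpha_kg_k),\tag{2.2}$$

$$z_k=x_k-\alpha_kg_k,\qquad x_{k+1}=\arg\min_{x\in X}\Big\{f_{i_k}(x)+\frac1{2\alpha_k}\|x-z_k\|^2\Big\}.\tag{2.3}$$

Here $g_k$ is any subgradient of $h_{i_k}$, taken at $z_k$ in Eqs. (2.1) and (2.2), and at $x_k$ in Eq. (2.3). In all cases $x_k\in X$ for every $k$.

Each iteration consists of two *steps*, and all steps have the same form. A step on a function $\phi$ (either $f_{i_k}$ or $h_{i_k}$) with stepsize $\alpha$ moves from a point $u$ to

$$v=\arg\min_{x\in C}\big\{2\alpha\psi(x)+\|x-u\|^2\big\},\tag{2.4}$$

where $C$ is $X$ or $\mathbb R^n$, and $\psi$ is convex with $\psi\le\phi$. For a proximal step $\psi=\phi$, and for a subgradient step $\psi(x)=\phi(u)+g_k'(x-u)$. The following property of such a step is well known.

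**Proposition 2.1:** If $v$ is given by Eq. (2.4), then for all $y\in X$,

$$\|v-y\|^2\le\|u-y\|^2-2\alpha\big(\psi(v)-\psi(y)\big)-\|v-u\|^2.$$

**Proof:** Let $G$ be the function minimized in Eq. (2.4). Since $y\in C$, we have for $0<\lambda<1$,

$$G(v)\le G\big((1-\lambda)v+\lambda y\big)\le(1-\lambda)G(v)+\lambda G(y)-\lambda(1-\lambda)\|v-y\|^2.$$

Hence $(1-\lambda)\|v-y\|^2\le G(y)-G(v)$, and we let $\lambda\to0$. **Q.E.D.**

To treat the two orders of selection together, we divide the iterations into *blocks*:

(1) In the *cyclic order*, $i_k=(k\bmod m)+1$. A block is a cycle, that is, the iterations $\ell m,\ldots,\ell m+m-1$ for some $\ell\ge0$. The stepsize is constant within each cycle.

(2) In the *randomized order*, $i_k$ is uniformly distributed over $\{1,\ldots,m\}$ and is independent of the $\sigma$-field $\mathcal F_k$ generated by $x_0,z_0,\ldots,z_{k-1},x_k$. A block is a single iteration.

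We write $F^*$ for the optimal value of problem (1.1), possibly $-\infty$, and $X^*$ for its set of optimal solutions. Since $F$ is real-valued and convex, it is continuous, and $X^*$ is closed and convex.

Our only probabilistic tool is the following elementary form of optional stopping. Here $E\{Y;A\}$ is the expected value of $Y$ times the indicator of the event $A$.

**Proposition 2.2:** For $\ell\ge q$, let $\mathcal F_\ell$ be increasing $\sigma$-fields, let $Y_\ell\ge0$ be integrable random variables, and let $\gamma_\ell\ge0$ be scalars. Let $\tau$ take values in $\{q,q+1,\ldots\}\cup\{\infty\}$. Suppose that for each $\ell\ge q$ the event $\{\tau>\ell\}$ belongs to $\mathcal F_\ell$, and that on this event

$$E\{Y_{\ell+1}\mid\mathcal F_\ell\}\le Y_\ell-\gamma_\ell.$$

Then

$$E\{Y_\tau;\,\tau<\infty\}+\sum_{\ell=q}^\infty\gamma_\ell\Pr(\tau>\ell)\le E\{Y_q\}.$$

**Proof:** Let $e_\ell=E\{Y_\ell;\,\tau\ge\ell\}$. Integrating the hypothesis over $\{\tau>\ell\}$ gives

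$$E\{Y_\ell;\,\tau=\ell\}+\gamma_\ell\Pr(\tau>\ell)\le e_\ell-e_{\ell+1}.$$

We add over $\ell$, and use $e_\ell\ge0$ and $e_q=E\{Y_q\}$. **Q.E.D.**

## 3. A Key Estimate for Cyclic and Randomized Order

The following assumption is in force from now on. For the randomized order, it is understood to hold with probability 1, as are the conclusions drawn from it.

**Assumption 3.1:** There is a scalar $c$ with the following property. For every iteration $k$, with $i=i_k$ and with $\bar x$ the starting point of the block containing $k$, we have $\|g_k\|\le c$ and:

(a) For algorithms (2.1) and (2.2),

$$\max\big\{f_i(\bar x)-f_i(z_k),\ h_i(\bar x)-h_i(z_k)\big\}\le c\|\bar x-z_k\|.\tag{3.1}$$

(b) For algorithm (2.3),

$$\max\big\{f_i(\bar x)-f_i(x_k),\ h_i(\bar x)-h_i(x_k)\big\}\le c\|\bar x-x_k\|,\tag{3.2}$$

$$f_i(x_k)-f_i(x_{k+1})\le c\|x_k-x_{k+1}\|.\tag{3.3}$$

For the cyclic order, these are Assumptions 3.1 and 3.2 of [Ber15] without their bound on the subgradients of $f_i$, which we do not need. For the randomized order $\bar x=x_k$, and the conditions follow from Assumptions 4.1 and 4.2 of [Ber15], applied only to the index actually selected.[^2]

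**Proposition 3.1:** Consider a block with starting point $\bar x$ and stepsize $\alpha$. Let its successive steps be taken on the functions $\phi_1,\ldots,\phi_p$ and produce the points $u_1,\ldots,u_p$, and let $u_0=\bar x$. Then for $s=0,\ldots,p$ and all $y\in X$,

$$\|u_s-y\|^2\le\|\bar x-y\|^2-2\alpha\sum_{j=1}^s\big(\phi_j(\bar x)-\phi_j(y)\big)+(s\alpha c)^2.\tag{3.4}$$

In particular, taking $y=\bar x$,

$$\|u_s-\bar x\|\le s\alpha c.\tag{3.5}$$

**Proof:** The case $s=0$ is trivial. Suppose that Eq. (3.4), and hence Eq. (3.5), holds for all indexes up to some $s<p$. Write the next step in the form (2.4), with $u=u_s$, $v=u_{s+1}$, $\phi=\phi_{s+1}$, and let $r=s\alpha c$ and $d=\|v-u\|$. We claim that

$$\phi(\bar x)-\psi(v)\le c(r+d).\tag{3.6}$$

This is read off from Assumption 3.1 and Eq. (3.5):

(1) For a subgradient step, the left side equals $\phi(\bar x)-\phi(u)+g_k'(u-v)$, which is at most $c\|\bar x-u\|+cd\le c(r+d)$.

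(2) For a proximal step of algorithm (2.1) or (2.2), it is at most $c\|\bar x-v\|\le c(r+d)$.

(3) For a proximal step of algorithm (2.3), we have $x_k=u_{s-1}$ and $\|x_k-u\|\le\alpha c$, so it is at most $c\|\bar x-x_k\|+c\|x_k-v\|\le c(r-\alpha c)+c(\alpha c+d)$.

Now Prop. 2.1, together with Eq. (3.6) and $\psi(y)\le\phi(y)$, yields

$$\|v-y\|^2\le\|u-y\|^2-2\alpha\big(\phi(\bar x)-\phi(y)\big)+2\alpha c(r+d)-d^2.$$

Since $2\alpha cd-d^2\le\alpha^2c^2$, the last two terms add up to at most $(r+\alpha c)^2-r^2$. Bounding $\|u-y\|^2$ by Eq. (3.4), we obtain Eq. (3.4) for $s+1$. **Q.E.D.**

A cycle has $p=2m$ steps, whose functions add up to $F$. Thus, if a cycle begins at iteration $k$,

$$\|x_{k+m}-y\|^2\le\|x_k-y\|^2-2\alpha_k\big(F(x_k)-F(y)\big)+4\alpha_k^2m^2c^2,\qquad\forall\ y\in X.\tag{3.7}$$

This is Prop. 3.1 of [Ber15] with $\beta=4$. The constant cannot be lowered: if $X=\mathbb R$ and $f_i(x)=h_i(x)=cx$ for all $i$, then $x_{k+m}=x_k-2m\alpha_kc$, and equality holds. Note also that the proof allows the components to be reordered arbitrarily in each cycle.

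A block of the randomized order has $p=2$ steps, whose functions add up to $F_{i_k}$, so

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\alpha_k\big(F_{i_k}(x_k)-F_{i_k}(y)\big)+4\alpha_k^2c^2,\qquad\forall\ y\in X.\tag{3.8}$$

This holds for all $y$ simultaneously, so $y$ may be any bounded $\mathcal F_k$-measurable random vector in $X$. Taking conditional expectation given $\mathcal F_k$ then replaces $F_{i_k}$ by $F/m$.

We can now merge the two orders. Let $L=2mc$, and define

$$\begin{aligned}w_\ell&=x_{\ell m},& t_\ell&=\alpha_{\ell m},&&\text{for the cyclic order},\\ w_\ell&=x_\ell,& t_\ell&=\alpha_\ell/m,&&\text{for the randomized order}.\end{aligned}$$

In the cyclic case we regard the given sequence of iterates as defined on a one-point probability space. In both cases, for every bounded $\mathcal F_\ell$-measurable $y$ with values in $X$,

$$E\big\{\|w_{\ell+1}-y\|^2\mid\mathcal F_\ell\big\}\le\|w_\ell-y\|^2-2t_\ell\big(F(w_\ell)-F(y)\big)+t_\ell^2L^2.\tag{3.9}$$

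Moreover, by Eq. (3.5), all points of block $\ell$, including $w_{\ell+1}$, lie within $t_\ell L$ of $w_\ell$. Each $w_\ell$ is therefore a bounded random vector, so the expectations above are finite.

In words, one randomized iteration with stepsize $\alpha$ obeys, on the average, the same estimate as an entire cycle with stepsize $\alpha/m$. This accounts for the factor $m$ between the error bounds for the two orders.

## 4. Convergence for Methods with Cyclic or Randomized Order

All the results on cost values come from one application of Prop. 2.2. Fix $y\in X$, $\epsilon>0$, and an integer $q\ge0$, and let

$$\tau=\min\Big\{\ell\ge q\ \Big|\ F(w_\ell)\le F(y)+\frac{t_\ell L^2+\epsilon}2\Big\},$$

with $\tau=\infty$ if there is no such $\ell$. By Eq. (3.9), the hypothesis of Prop. 2.2 holds with $Y_\ell=\|w_\ell-y\|^2$ and $\gamma_\ell=\epsilon t_\ell$, so

$$\epsilon\sum_{\ell=q}^\infty t_\ell\Pr(\tau>\ell)\le E\big\{\|w_q-y\|^2\big\}<\infty.\tag{4.1}$$

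If $\sum_k\alpha_k=\infty$, then $\sum_\ell t_\ell=\infty$, and Eq. (4.1) forces $\Pr(\tau=\infty)=0$. We apply this to all $q$, to $\epsilon=1,1/2,1/3,\ldots$, and to a sequence of points $y$ whose costs tend to $F^*$. These are countably many choices, so with probability 1,

$$\liminf_{\ell\to\infty}\Big(F(w_\ell)-\frac{t_\ell L^2}2\Big)\le F^*.\tag{4.2}$$

The next proposition contains Props. 3.2, 3.3, 4.1, and 4.2 of [Ber15], with $\beta=4$.

**Proposition 4.1:** Let $\{x_k\}$ be generated by any of the algorithms (2.1)-(2.3) with $\alpha_k\equiv\alpha$. Let $\Delta=2\alpha m^2c^2$ for the cyclic order and $\Delta=2\alpha mc^2$ for the randomized order.

(a) We have

$$\liminf_{k\to\infty}F(x_k)\le F^*+\Delta.$$

In particular, the left side is $-\infty$ if $F^*=-\infty$.

(b) Let $X^*$ be nonempty, let $\epsilon>0$, and let $N$ be the first $k$ with $F(x_k)\le F^*+\Delta+\epsilon/2$. Then for the cyclic and the randomized order, respectively,

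$$N\le m\left\lfloor\frac{\operatorname{dist}(x_0;X^*)^2}{\alpha\epsilon}\right\rfloor,\qquad E\{N\}\le m\,\frac{\operatorname{dist}(x_0;X^*)^2}{\alpha\epsilon}.$$

**Proof:** Here $t_\ell$ is a constant $t$ with $tL^2/2=\Delta$, so part (a) follows from Eq. (4.2). For part (b), Eq. (4.1) with $q=0$ and $y=P_{X^*}(x_0)$ reads

$$\epsilon t\,E\{\tau\}\le\operatorname{dist}(x_0;X^*)^2.$$

For the cyclic order, $t=\alpha$, $\tau$ is a nonrandom integer, and $N\le m\tau$. For the randomized order, $t=\alpha/m$ and $N=\tau$. **Q.E.D.**

### Convergence with a Diminishing Stepsize

It remains to prove Props. 3.4 and 4.3 of [Ber15].

**Proposition 4.2:** Let $\{x_k\}$ be generated by any of the algorithms (2.1)-(2.3), with either order, and suppose that $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Then

$$\liminf_{k\to\infty}F(x_k)=F^*.$$

If in addition $X^*$ is nonempty and $\sum_k\alpha_k^2<\infty$, then $\{x_k\}$ converges to a point of $X^*$.

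**Proof:** Since $t_\ell\to0$ and all $x_k$ lie in $X$, Eq. (4.2) gives $\liminf_\ell F(w_\ell)=F^*$, and the first assertion follows.

For the second, let $\delta_\ell=L^2\sum_{j\ge\ell}t_j^2$, so that $\delta_\ell\to0$. Given $a>0$, let $\sigma$ be the first $\ell$ such that

$$\operatorname{dist}(w_\ell;X^*)^2+\delta_\ell\le a,$$

with $\sigma=\infty$ if there is none, and define

$$Y_\ell=\begin{cases}a&\text{if }\ell<\sigma,\\ \|w_\ell-P_{X^*}(w_\sigma)\|^2+\delta_\ell&\text{if }\ell\ge\sigma.\end{cases}$$

Each $Y_\ell$ is bounded, $Y_0\le a$, and $E\{Y_{\ell+1}\mid\mathcal F_\ell\}\le Y_\ell$. Indeed, on $\{\sigma>\ell\}$ we have $Y_{\ell+1}\le a=Y_\ell$, while on $\{\sigma\le\ell\}$ we use Eq. (3.9) with $y=P_{X^*}(w_{\min\{\sigma,\ell\}})$ and the fact $F(w_\ell)\ge F(y)$. For $b>0$, Prop. 2.2 with $q=0$, $\gamma_\ell=0$, and $\tau$ the first $\ell$ such that $Y_\ell>b$, now gives

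$$\Pr\Big(\sup_\ell Y_\ell>b\Big)\le\frac ab\tag{4.3}$$

(an instance of the maximal inequality of Ville [Vil39]). We use this twice.

First take $a$ so large that $\sigma=0$, and let $b\to\infty$. This shows that with probability 1, $\{w_\ell\}$ is bounded. Since $\liminf_\ell F(w_\ell)=F^*$, it then has a limit point in $X^*$. Consequently, with probability 1, $\sigma<\infty$ for every $a>0$.

Next let $D=\lim_{\ell\to\infty}\sup_{i,j\ge\ell}\|w_i-w_j\|$. If $\sigma<\infty$ and $\sup_\ell Y_\ell\le b$, then all $w_\ell$ with $\ell\ge\sigma$ lie in a ball of radius $\sqrt b$. Hence by Eq. (4.3),

$$\Pr\big(D>2\sqrt b\big)\le\frac ab,\qquad\forall\ a,b>0.$$

Letting $a\to0$ and then $b\to0$, we obtain $D=0$ with probability 1. Thus $\{w_\ell\}$ is a Cauchy sequence, and converges to its limit point in $X^*$. So does $\{x_k\}$, because the points of block $\ell$ lie within $t_\ell L$ of $w_\ell$, and $t_\ell\to0$. **Q.E.D.**

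## 5. Conclusions

We have reduced the convergence theory of incremental subgradient-proximal methods to the estimate (3.4), whose special case $y=\bar x$ supplies the drift bound needed in its own inductive proof. Both orders of selection then satisfy the single recursion (3.9). The error bounds, the iteration counts, and the convergence of the iterates all follow by summing that recursion up to a suitable stopping time. The constant 4 is optimal in the cycle estimate (3.7); we make no such claim for the asymptotic bounds of Prop. 4.1.

[^1]: The norm is Euclidean and $x'y$ is the inner product. For a nonempty closed convex set $S$, we write $P_S(x)$ for the projection of $x$ on $S$, and $\operatorname{dist}(x;S)=\|x-P_S(x)\|$.

[^2]: We follow the proofs of [Ber15] on three points. First, its third randomized method is algorithm (2.3), as in its Assumption 4.2; its display (4.3) is misprinted. Second, the cyclic assumptions apply to the first cycle too. Third, $x_0\in X$, without which its Prop. 3.1 fails for $k=0$: take algorithm (2.1) with $X=[0,\infty)$, $m=2$, $f_i(x)=h_i(x)=-x$, $\alpha=c=1$, $x_0=-4$, and $y=0$. The last two points do not affect the asymptotic results, for which the first block may be discarded.
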